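# A Sharp Distribution-Shift Bound for Posterior Dynamics with Learned Diffusion Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior dynamics of Liu, Pang, Wang, and Zheng follow a path of surrogate posteriors, each the product of a smoothed prior and a Gaussian likelihood with inflated covariance. Their guarantees assume the exact prior score. A trained score is controlled only under the smoothed prior, so an extension depends on how far the surrogate posterior, averaged over the measurement, can exceed that law. We compute the worst-case density ratio exactly. The supremum is over all priors and is attained by a Gaussian. For an operator of rank $m$, the ratio is at least $(4/3)^{m/2}$ for every nonnegative continuation schedule, whenever the diffusion noise exceeds the measurement noise in all measured directions. One explicit schedule keeps it below $\frac54(4/3)^{m/2}$ at all scales. With that schedule, a continuous-time tracking bound tolerates an integrated squared score error of order $(3/4)^{m/2}$. This tolerance is optimal up to a factor $O(m^2)$. For inpainting, every schedule that starts at a sufficiently coarse scale admits a prior on which, at large Langevin intensity, the exact dynamics track the path, while an error of $O(m^2(3/4)^{m/2})$ drives the total variation error to one. For inpainting with a standard Gaussian prior and small measurement noise, an exponentially small error with a weaker exponent causes failure at every Langevin intensity.

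## 1. Introduction

Consider the linear inverse problem

$$
Y=AX+n,\qquad X\sim p_0,\qquad n\sim\mathcal N(0,\sigma^2I),\qquad \sigma>0,
\tag{1.1}
$$

where $A\in\mathbb R^{m\times d}$ has rank $m$. A diffusion model represents $p_0$ through the scores of the smoothed priors $\pi_\lambda=p_0*\mathcal N(0,q_\lambda I)$, where $q_\lambda=e^{-2\lambda}$. Liu, Pang, Wang, and Zheng [1] combine these priors with the measurement through the surrogate posterior path

$$
\bar\pi_\lambda(z\mid y)=\frac{\pi_\lambda(z)L_\lambda(z;y)}{\mathcal Z_\lambda(y)},\qquad
L_\lambda(z;y)=\exp\Big[-\tfrac12(Az-y)^\top(\sigma^2I+\eta_\lambda AA^\top)^{-1}(Az-y)\Big].
\tag{1.2}
$$

Here $\eta_\lambda\ge0$ is the continuation schedule. Given a Langevin intensity $a_\lambda\ge0$ and a score model $\hat s_\lambda$, their dynamics are

$$
d\hat Z_\lambda=(q_\lambda+a_\lambda)\big[\hat s_\lambda(\hat Z_\lambda)+\nabla\log L_\lambda(\hat Z_\lambda;y)\big]\,d\lambda+\sqrt{2a_\lambda}\,dW_\lambda .
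\tag{1.3}
$$

They prove that these dynamics track (1.2), under a log-Sobolev inequality and a bound on the transport defect, when $\hat s_\lambda=\nabla\log\pi_\lambda$.

In practice the score is learned, and training controls only

$$
\epsilon_\lambda^2=\int\|\hat s_\lambda-\nabla\log\pi_\lambda\|^2\,d\pi_\lambda .
\tag{1.4}
$$

This is enough for unconditional generation, which evaluates the score under $\pi_\lambda$. The exact posterior path has the same property on average over $Y$. The surrogate path does not, because it assumes more noise than the measurement contains.

A scalar example shows the effect. Let the prior be $\mathcal N(0,b)$, and neglect $q$ and $\sigma^2$. The surrogate posterior has mean $by/(b+\eta)$ and variance $b\eta/(b+\eta)$. Averaged over $Y$, its variance is

$$
b\Big(1-\frac{b\eta}{(b+\eta)^2}\Big),
$$

which equals $3b/4$ when $\eta=b$. With $m$ such coordinates, the averaged surrogate density exceeds the prior density at the origin by the factor $(4/3)^{m/2}$. We show that no prior is worse than this Gaussian, and that this factor determines how far the tracking guarantee extends to learned scores.

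Our contributions are as follows.

- **The exact distribution shift.** We give a closed formula for the supremum of $\mathbb E\,\bar\pi_\lambda(z\mid Y)/\pi_\lambda(z)$ over all priors and all $z$ (Theorem 3.2). It is at least $(4/3)^{m/2}$ for every schedule once $q_\lambda AA^\top\succeq\sigma^2I$. For $\eta_\lambda=mq_\lambda$ it is always at most $\frac54(4/3)^{m/2}$.
- **A sharp accuracy requirement for tracking.** For $\eta_\lambda=mq_\lambda$, an integrated squared score error $c\,(3/4)^{m/2}$ adds at most $5c/4$ to a relative-entropy tracking bound (Theorem 3.5). For inpainting with $q_{\lambda_0}>m\sigma^2$, where $\lambda_0$ is the initial scale, no schedule tolerates more than $O(m^2(3/4)^{m/2})$ uniformly over priors and large Langevin intensities (Theorem 3.6).
- **A lower bound without tracking assumptions.** For inpainting with prior $\mathcal N(0,I)$, $\sigma^2\le1/10$, and the initialization of [1], every pair of schedules $(\eta,a)$ fails for some score with $\epsilon_\lambda^2=O\big((1+q_{\lambda_0})\sigma^{-4}m\,e^{-m/100}\big)$ at all scales (Theorem 3.7).

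The dynamical results concern the continuous model (1.3) and worst-case score errors.

## 2. Related work and positioning

***Score error in Langevin sampling.*** Error bounds of the form (1.4) suffice for unconditional diffusion sampling [2]. For Langevin dynamics with a fixed target, the guarantee of Lee, Lu, and Tan [3] depends on a warm start and can require exponentially small error. Cao, Chen, Sridharan, and Wu [4] show that such a requirement is necessary, up to the constant in the exponent. They hide the error in a region that is rare under the target but is visited by the sampler. Our lower bounds use the same idea.

The closest work on inverse problems is by Xun, Gupta, and Price [5]. They observe that plain posterior Langevin dynamics, started from a Gaussian prior, pass through a law of reduced variance. They avoid this by adding noise to the measurement, and obtain guarantees for log-concave priors with $L^4$-accurate scores. Noised measurements also appear in [6, 7].

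***Surrogate posterior paths.*** Parulekar et al. [8] study annealed Langevin sampling along the path with $\eta=0$, using exact scores. The tilted transport of Bruna and Han [9] corresponds to the negative choice $\eta=-q$. It is exact, but is available only for $q<\sigma^2/\|A\|^2$. For a different surrogate path, Williams, Syed, Tiede, and Doucet [10, Assumption 5] assume that the path is bounded by a constant multiple of the smoothed prior. For (1.2), we prove a measurement-averaged bound of this form with the optimal constant. The hardness theorem of Gupta et al. [11] applies to all algorithms, but uses a cryptographic assumption and does not address this constant.

***Averaging inequalities.*** When $q=0$ and $\sigma\to0$, our density ratio is the quantity that covering arguments bound in kernel regression [12]. Our proof uses an inequality for positive semidefinite Markov operators (Lemma A.1). Finite-dimensional inequalities of that type appear in work on nonnegative matrices [13] and diversity measures [14], and we claim no novelty for the lemma. The proof of Theorem 3.5 adapts the action argument of Guo, Tao, and Chen [15].

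***Position of this work.*** The lower bounds in [4, 5] concern a fixed target and do not determine the exponent. We allow an arbitrary multiscale continuation, find the exact density ratio over all priors, and match upper and lower bounds for tracking up to a polynomial factor. Theorem 3.7 also extends the variance observation of [5] to every continuation and Langevin schedule.

## 3. Score accuracy along the surrogate posterior path

Throughout, $K$ denotes an absolute constant that may change between occurrences. Total variation takes values in $[0,1]$. We write $\sigma_j$ for $\sigma$ divided by the $j$th singular value of $A$. Thus $\sigma_j$ is the noise level in the $j$th measured direction.

### 3.1. The exact shift factor

Fix $q,\eta\ge0$ and omit the index $\lambda$. It costs nothing to allow extra noise in the measurement, so let

$$
Y^\omega=Y+\omega A\xi,\qquad \xi\sim\mathcal N(0,I_d)\ \text{independent of }(X,n).
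$$

The framework of [1] is the case $\omega=0$.

**Definition 3.1 (Shift factor).** Set

$$
C(q,\eta,\omega)=\sup_{p_0}\ \sup_{z\in\mathbb R^d}\ \mathbb E\,\frac{L(z;Y^\omega)}{\mathcal Z(Y^\omega)},
\tag{3.1}
$$

where $p_0$ ranges over all Borel probability measures on $\mathbb R^d$.

For $q>0$, this is the least constant such that $\mathbb E\,\bar\pi(z\mid Y^\omega)\le C\,\pi(z)$ for every prior and every $z$.

**Theorem 3.2 (Exact shift factor).** *Let $q,\eta\ge0$ and $0\le\omega^2\le q+\eta$. Put $\Gamma_j=\sigma_j^2+\eta$. Then*

$$
\boxed{\;C(q,\eta,\omega)=\prod_{j=1}^m(1-\delta_j)^{-1/2},\qquad
\delta_j=(q+\eta-\omega^2)\,\max_{t\ge q}\frac{t}{(t+\Gamma_j)^2}.\;}
\tag{3.2}
$$

*The maximum over $t$ occurs at $t=\max\{q,\Gamma_j\}$. The supremum (3.1) is attained at $z=0$ by a centered Gaussian prior whose components along the right singular vectors of $A$ are independent, with variances $(\Gamma_j-q)_+$.*

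The proof is in Appendix A. The expectation in (3.1) integrates a ratio of two Gaussian smoothings of the prior. After normalization by the extremal Gaussian, the denominator dominates an Ornstein–Uhlenbeck average of the numerator. Positive semidefiniteness of that average then gives the bound. The result does not depend on $d$ or on the size of the support of $p_0$.

**Corollary 3.3 (Best continuation).** *Let $q>0$ and $m(q)=\#\{j:\sigma_j^2\le q\}$.*

1. *For every $\eta\ge0$, $\;C(q,\eta,0)\ge(4/3)^{m(q)/2}$.*
2. *For $\kappa\ge1$, $\;C(q,\kappa q,0)\le\big(4/(3-\kappa^{-1})\big)^{m/2}$. In particular, $C(q,mq,0)\le\frac54(4/3)^{m/2}$.*
3. *For $\omega^2\le q+\eta$, $\;C(q,\eta,\omega)\ge\exp\big[\frac{m(q)}8\big(1-\frac{\omega^2}{q+\eta}\big)\big]$. Moreover $C=1$ if and only if $\omega^2=q+\eta$.*

Tuning the covariance therefore cannot remove the exponential shift. Adding noise to the measurement can. To keep the factor bounded, the added variance must be within a relative error $O(1/m(q))$ of $q+\eta$.

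The same formula describes the case in which the learned model is itself a probability law.

**Corollary 3.4 (Sensitivity to the prior).** *Let $q>0$. Let $\bar\pi'$ be the surrogate posterior built from another prior $p_0'$, with $Y$ still generated from $p_0$. Then*

$$
\mathbb E\,\mathrm{TV}\big(\bar\pi(\cdot\mid Y),\bar\pi'(\cdot\mid Y)\big)\le2D\;\mathrm{TV}(p_0,p_0'),
\qquad
D=\prod_{j=1}^m\Big(\frac4{3+\beta_j}\Big)^{1/2},
$$

*where $\beta_j=\sigma_j^2/(\sigma_j^2+q+\eta)$. If $d>m$, the factor $2D$ cannot be replaced by any number smaller than $D$.*

### 3.2. Tracking with a learned score

Fix a horizon $[\lambda_0,\Lambda]$ and write $q_0=q_{\lambda_0}$. Schedules are deterministic and nonnegative, with $\eta$ of class $C^1$ and $a$ continuous.

Call a score model *admissible* if it is continuous in $(\lambda,z)$ and has bounded, continuous spatial derivatives of orders one and two. It does not depend on $y$. Let $\hat\mu_\lambda$ be the law of (1.3) given $Y$, and let $\mu_\lambda$ be the corresponding law for the exact score. We abbreviate $\bar\pi_\lambda(\cdot\mid Y)$ to $\bar\pi_\lambda$.

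The transport defect of [1] is

$$
r_\lambda=\frac{\partial_\lambda\bar\pi_\lambda+q_\lambda\Delta\bar\pi_\lambda}{\bar\pi_\lambda}.
$$

Suppose that $\bar\pi_\lambda$ satisfies the Poincaré inequality

$$
\rho_\lambda\operatorname{Var}_{\bar\pi_\lambda}(f)\le\int\|\nabla f\|^2\,d\bar\pi_\lambda ,
$$

where $\rho_\lambda>0$ may depend on $Y$. The log-Sobolev hypothesis of [1] implies this inequality. For $a_\lambda>0$, define the defect cost and the integrated score error by

$$
\mathcal A=\int_{\lambda_0}^\Lambda\frac{\int r_\lambda^2\,d\bar\pi_\lambda}{2a_\lambda\rho_\lambda}\,d\lambda,
\qquad
\mathcal E=\int_{\lambda_0}^\Lambda\frac{(q_\lambda+a_\lambda)^2}{2a_\lambda}\,\epsilon_\lambda^2\,d\lambda .
\tag{3.3}
$$

For $a_\lambda=q_\lambda$, the quantity $\mathcal E$ is a constant multiple of the usual weighted score-matching error.

**Theorem 3.5 (Tracking with learned scores).** *Assume that $p_0$ has a finite second moment, that $a_\lambda>0$, that $\hat s$ is admissible, and that the Poincaré inequality above holds. Then*

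$$
\mathbb E\,\mathrm{KL}(\bar\pi_\Lambda\Vert\hat\mu_\Lambda)\le
\mathbb E\,\mathrm{KL}(\bar\pi_{\lambda_0}\Vert\hat\mu_{\lambda_0})+\mathbb E\mathcal A+\mathcal E\,\sup_\lambda C(q_\lambda,\eta_\lambda,0).
\tag{3.4}
$$

*For $\eta_\lambda=mq_\lambda$, the last term is at most $\frac54(4/3)^{m/2}\mathcal E$.*

The proof is in Appendix B. The three terms are the initialization error, the exact-score tracking error, and the amplified score error.

### 3.3. Lower bounds

A large density ratio on a small set need not affect a sampler. The next theorem shows that the factor $(4/3)^{m/2}$ can affect almost every run. It is enough to consider inpainting with one missing pixel:

$$
d=m+1,\qquad A=[\,I_m\ \ 0\,].
\tag{3.5}
$$

The *standard initialization* is that of [1], namely $\mathcal N(0,(1+q_0)I)$, independent of $Y$.

**Theorem 3.6 (Sharpness for every continuation).** *Assume (3.5) and $m\ge22$. Let $\eta$ be any schedule such that $q_{\lambda_*}+\eta_{\lambda_*}\ge m\sigma^2$ for some $\lambda_*\in(\lambda_0,\Lambda)$. There is a prior with a smooth positive density for which the following holds, with $a_\lambda=\zeta q_\lambda$ and with either the standard initialization or the initial law $\bar\pi_{\lambda_0}$.*

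1. *As $\zeta\to\infty$, we have $\mathbb E\mathcal A\to0$, and $\mathbb E\,\mathrm{TV}(\mu_\lambda,\bar\pi_\lambda)\to0$ uniformly on compact subsets of $(\lambda_0,\Lambda]$.*
2. *For every sufficiently large $\zeta$ there is an admissible $\hat s$ with*

$$
\mathcal E+\sup_\lambda q_\lambda\epsilon_\lambda^2\le Km^2\Big(\frac34\Big)^{m/2}
\qquad\text{and}\qquad
\mathbb E\,\mathrm{TV}(\hat\mu_\Lambda,\nu)\ge1-\frac K{\log m},
$$

*both for $\nu=\bar\pi_\Lambda$ and for the true posterior $\nu=p(\cdot\mid Y)$.*

The hypothesis on $\eta$ holds for every schedule when $q_0>m\sigma^2$. In that case, starting from $\bar\pi_{\lambda_0}$ makes the first two terms of (3.4) vanish as $\zeta\to\infty$. Pinsker's inequality then shows that no schedule allows a coefficient of $\mathcal E$ smaller than $(4/3)^{m/2}/(Km^2)$ for large $m$. The schedule $\eta_\lambda=mq_\lambda$ attains this bound up to $O(m^2)$.

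The prior in the proof is a smoothed sphere together with a small component of mass $m(3/4)^{m/2}$ at its center. The true posterior almost never selects that component. At scale $\lambda_*$ the surrogate posterior almost always does. We do not bound the intensity needed to track this path, and it may be exponential in $m$.

The last theorem has a weaker exponent. In exchange, it involves no multimodality and no restriction on the intensity.

**Theorem 3.7 (Gaussian prior and arbitrary intensity).** *Assume (3.5), $p_0=\mathcal N(0,I_d)$, $\sigma^2\le1/10$, and the standard initialization. For every horizon and all schedules $\eta\ge0$ and $a\ge0$, there is an admissible $\hat s$ with*

$$
\sup_\lambda\epsilon_\lambda^2\le K(1+q_0)\,\sigma^{-4}\,m\,e^{-m/100}
\qquad\text{and}\qquad
\mathbb E\,\mathrm{TV}\big(\hat\mu_\Lambda,p(\cdot\mid Y)\big)\ge1-\frac Km .
$$

Both theorems are proved in Appendix C. In the second, the constant $3/4$ appears again. When the conditional mean of the observed block first reaches $Y/2$, its unconditional variance is at most $(3+\sigma^2)/4$ times the training variance, whatever the schedules.

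## 4. The shift factor for schedules in use

***Continuation schedules.*** The table evaluates $C(q,\eta,0)^{2/m}$ from (3.2) for an inpainting mask and $\sigma=0.05$. The first three rows are the schedules discussed in [1]. The entries are worst-case values over priors, not measurements on trained networks.

| Schedule | $q=0.01$ | $q=0.3$ | $q=10$ |
|---|---|---|---|
| Baseline, $\eta=0$ | 2.78 | 60.8 | 2001 |
| Experimental, $\eta=q^2/(q+36)$ | 2.78 | 41.0 | 5.59 |
| Nominal, $\eta=q$ | 1.67 | 1.98 | 2.00 |
| $\eta=mq$, as $m\to\infty$ | 1.33 | 1.33 | 1.33 |

Removing the continuation faster than the diffusion noise increases the worst-case shift substantially at intermediate scales.

***Innovation placement.*** The PD-IMEX sampler of [1] adds its Langevin noise after an implicit data-consistency solve. For inpainting with $a=\zeta q$ and step size $h$, let $\sigma^2+\eta\to0$. The observed block then becomes $y+\omega\xi$, with $\omega^2=(1-e^{-2\zeta h})q$. In the same limit, (3.2) gives

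$$
C=(1-e^{-2\zeta h})^{-m/2}.
$$

If the noise is placed inside the solve, then $\omega=0$ and the factor diverges.

This offers a possible explanation for the inpainting experiments in [1], which favor post-solve noise and keep $\zeta h$ large as the grid is refined. It is an interpretation and not a guarantee for PD-IMEX, since it describes only the observed block.

## 5. Conclusion

The worst-case distribution shift of a likelihood continuation is given by an explicit product over the singular directions. At coarse scales its optimal value is $(4/3)^{m/2}$, up to an absolute constant. Uniformly over priors and large Langevin intensities, the tracking guarantee therefore extends to learned scores at squared accuracy $(3/4)^{m/2}$, and no further except for a polynomial factor.

Three questions remain open here: the optimal exponent when $\mathcal A$ is small at polynomial Langevin intensity, the exact failure threshold for a fixed suboptimal schedule, and the corresponding results for PD-IMEX on a coarse grid.

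## Appendix A. Proof of the exact shift factor

Write $\gamma_t$ for the centered Gaussian density of variance $t$. When $t$ is a vector, $\gamma_t$ is the corresponding product density.

**Lemma A.1.** *Let $Q$ be a Markov operator that is symmetric with respect to a probability measure $\varpi$, and let $P=Q^2$. If $F>0$ and $PF<\infty$, then $\int F/PF\,d\varpi\le1$.*

*Proof.* Let $h$ be bounded, with $0\le h\le F/PF$. Cauchy–Schwarz gives $(Qh)^2\le QF\cdot Q(h^2/F)$. Using invariance, Jensen's inequality, and symmetry,

$$
\Big(\int h\,d\varpi\Big)^2\le\int(Qh)^2\,d\varpi\le\int QF\cdot Q\Big(\frac{h^2}F\Big)d\varpi=\int PF\,\frac{h^2}F\,d\varpi\le\int h\,d\varpi .
$$

Hence $\int h\,d\varpi\le1$. Monotone convergence completes the proof. ∎

**Proof of Theorem 3.2.** Use the singular value decomposition to write $z=(u,v)$, where $u\in\mathbb R^m$ holds the measured coordinates. Rescale each coordinate of $y$ by its singular value. Let $\mu$ be the law of the measured coordinates of $X$, and define the vectors

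$$
T_1=(\sigma_j^2+\omega^2)_j,\qquad T_2=(q+\Gamma_j)_j .
$$

Then $T_1\le T_2$ coordinatewise, $Y^\omega$ has density $\mu*\gamma_{T_1}$, and

$$
\frac{L(z;y)}{\mathcal Z(y)}=\frac{\gamma_\Gamma(y-u)}{(\mu*\gamma_{T_2})(y)}.
$$

By translating $\mu$ we may take $u=0$. We must therefore maximize

$$
J(\mu)=\int\gamma_\Gamma(y)\,\frac{(\mu*\gamma_{T_1})(y)}{(\mu*\gamma_{T_2})(y)}\,dy .
\tag{A.1}
$$

We first work in one coordinate and drop the index $j$. Set

$$
b=(\Gamma-q)_+,\qquad S_i=b+T_i,\qquad \varrho=\frac{S_1}{S_2}\in(0,1],\qquad \frac1\nu=\frac1\Gamma+\frac1{S_1}-\frac1{S_2}.
$$

Then $\gamma_\Gamma\gamma_{S_1}/\gamma_{S_2}=c\,\gamma_\nu$, where

$$
c^{-2}=\frac{\Gamma S_1}{\nu S_2}=1-\Big(1-\frac{S_1}{S_2}\Big)\Big(1-\frac\Gamma{S_2}\Big)=1-\delta .
\tag{A.2}
$$

The last equality uses $S_2-S_1=q+\eta-\omega^2$ and $S_2=\max\{q,\Gamma\}+\Gamma$. Since $S_2\ge2\Gamma$, with equality when $b>0$, we also have

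$$
\nu\Big(\frac1{S_1}+\frac1{S_2}\Big)\le1,\qquad\text{with equality when }b>0.
\tag{A.3}
$$

Let $P$ be the Ornstein–Uhlenbeck operator

$$
Pf(y)=\mathbb E f\big(\varrho y+\sqrt{\nu(1-\varrho^2)}\,N\big),\qquad N\sim\mathcal N(0,1).
$$

It is the square of the analogous operator with parameter $\sqrt\varrho$, which is symmetric with respect to $\gamma_\nu$. For $x\in\mathbb R$, put

$$
F_x(y)=\frac{\gamma_{T_1}(y-x)}{\gamma_{S_1}(y)},\qquad G_x(y)=\frac{\gamma_{T_2}(y-x)}{\gamma_{S_2}(y)} .
$$

We claim that

$$
PF_x\le G_x .
\tag{A.4}
$$

If $b>0$, Bayes' rule for Gaussians gives

$$
F_x(y)=\frac{\gamma_{b-b^2/S_1}(x-by/S_1)}{\gamma_b(x)},
$$

and the same formula holds for $G_x$ with $S_2$. Applying $P$ changes the center $by/S_1$ to $by/S_2$. By (A.3), it increases the variance by

$$
b^2\nu\,(S_1^{-2}-S_2^{-2})=b^2(S_1^{-1}-S_2^{-1}).
$$

Thus $PF_x=G_x$.

If $b=0$, then $F_x(y)=\exp(xy/S_1-x^2/2S_1)$. By (A.3),

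$$
PF_x(y)=\exp\Big[\frac{xy}{S_2}-\frac{x^2}{2S_1}+\frac{\nu x^2}2\big(S_1^{-2}-S_2^{-2}\big)\Big]\le\exp\Big[\frac{xy}{S_2}-\frac{x^2}{2S_2}\Big]=G_x(y).
$$

This proves (A.4).

Now take the product of (A.4) over the coordinates and integrate against $\mu(dx)$. With $P$ the product operator and

$$
F=\frac{\mu*\gamma_{T_1}}{\gamma_{S_1}},\qquad G=\frac{\mu*\gamma_{T_2}}{\gamma_{S_2}},
$$

we obtain $PF\le G$. By (A.1), (A.2), and Lemma A.1,

$$
J(\mu)=\Big(\prod_jc_j\Big)\int\frac FG\,\gamma_\nu\,dy\le\Big(\prod_jc_j\Big)\int\frac F{PF}\,\gamma_\nu\,dy\le\prod_j(1-\delta_j)^{-1/2}.
$$

For $\mu=\mathcal N(0,\operatorname{diag}b)$ we have $F=G=1$, so equality holds. ∎

**Proof of Corollary 3.3.** If $\sigma_j^2\le q$, then $\Gamma_j\le q+\eta$. Taking $t=q+\eta$ in (3.2) gives

$$
\delta_j\ge\frac14\Big(1-\frac{\omega^2}{q+\eta}\Big).
$$

This proves part 1, and it proves the inequality in part 3 because $(1-\delta)^{-1/2}\ge e^{\delta/2}$. The equality case is immediate from (3.2).

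For part 2, $t/(t+\Gamma_j)^2\le1/(4\Gamma_j)$ gives $\delta_j\le(1+\kappa^{-1})/4$. Finally, Bernoulli's inequality gives $(1-1/(3m))^{-m/2}\le\sqrt{3/2}<5/4$. ∎

**Proof of Corollary 3.4.** Let $l(x)=\gamma_{T_2}(y-x_u)$, where $x_u$ denotes the measured coordinates of $x$, and let $Z=\int l\,dp_0$. The surrogate posterior is obtained from the law $l\,p_0/Z$ by the Markov kernel proportional to $\gamma_q(z-x)L(z;y)\,dz$. This kernel does not depend on the prior. Comparing the normalized laws gives

$$
\mathrm{TV}(\bar\pi,\bar\pi')\le\int\frac{l(x)}Z\,|p_0-p_0'|(dx).
$$

Theorem 3.2 gives $\mathbb E[l(x)/Z]\le C(0,q+\eta,0)=D$, which proves the upper bound.

For the converse, let $p_0$ be the Gaussian that attains $C(0,q+\eta,0)$, with unmeasured coordinates equal to zero. Let $p_0'$ be the mixture of $p_0$, with weight $1-w$, and a point mass at $(0,v)$, with weight $w$. Then $\mathrm{TV}(p_0,p_0')=w$. As $\|v\|\to\infty$, the distance between the surrogates tends to $wR/(1-w+wR)$, where $R=l(0)/Z$ and $\mathbb ER=D$. Divide by $w$, let $w\to0$, and apply Fatou's lemma. ∎

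## Appendix B. Tracking estimates

Fix $y$. Write $\bar s=\nabla\log\bar\pi_\lambda$ and

$$
\mathcal L_\lambda=(q_\lambda+a_\lambda)\,\bar s\cdot\nabla+a_\lambda\Delta .
$$

Let $\psi$ be a bounded $C^{1,2}$ function with bounded spatial derivatives, such that $\partial_\lambda\psi$ has linear growth. The definition of $r_\lambda$ and integration by parts give

$$
\frac d{d\lambda}\int\psi\,d\bar\pi_\lambda=\int(\partial_\lambda\psi+\mathcal L_\lambda\psi+r_\lambda\psi)\,d\bar\pi_\lambda .
\tag{B.1}
$$

These operations are justified because $\pi_\lambda$ is a Gaussian smoothing of a law with finite second moment, and $L_\lambda$ is bounded together with its first time derivative and first two spatial derivatives. Taking $\psi=1$ shows that $\int r_\lambda\,d\bar\pi_\lambda=0$.

We use the backward Kolmogorov equation in the following form [16, Chapter 5]. Suppose the noise is additive and the drift is continuous, with bounded continuous spatial derivatives of orders one and two. Then conditional expectations of a smooth terminal function with bounded derivatives are classical solutions. They have the regularity required in (B.1), since the first two derivatives of the stochastic flow are bounded.

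**Proof of Theorem 3.5.** Let $f$ be smooth and compactly supported, and set

$$
\psi_\lambda(z)=\log\mathbb E\big[e^{f(\hat Z_\Lambda)}\mid\hat Z_\lambda=z\big],\qquad e_\lambda=\hat s_\lambda-\nabla\log\pi_\lambda .
$$

The backward equation reads

$$
\partial_\lambda\psi+\mathcal L_\lambda\psi=-(q+a)\,e\cdot\nabla\psi-a\|\nabla\psi\|^2 .
$$

Since $r$ is centered, the Poincaré inequality gives

$$
\int r\psi\,d\bar\pi\le\rho^{-1/2}\,\|r\|_{L^2(\bar\pi)}\,\|\nabla\psi\|_{L^2(\bar\pi)} .
$$

Insert these two relations in (B.1) and apply Young's inequality twice:

$$
\frac d{d\lambda}\int\psi\,d\bar\pi\le\frac1{2a\rho}\int r^2\,d\bar\pi+\frac{(q+a)^2}{2a}\int\|e\|^2\,d\bar\pi .
\tag{B.2}
$$

The entropy variational inequality gives

$$
\int\psi_{\lambda_0}\,d\bar\pi_{\lambda_0}\le\mathrm{KL}(\bar\pi_{\lambda_0}\Vert\hat\mu_{\lambda_0})+\log\int e^f\,d\hat\mu_\Lambda .
$$

Integrate (B.2) and take the supremum over $f$. By the Donsker–Varadhan formula,

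$$
\mathrm{KL}(\bar\pi_\Lambda\Vert\hat\mu_\Lambda)\le\mathrm{KL}(\bar\pi_{\lambda_0}\Vert\hat\mu_{\lambda_0})+\mathcal A+\int_{\lambda_0}^\Lambda\frac{(q+a)^2}{2a}\int\|e\|^2\,d\bar\pi_\lambda\,d\lambda .
\tag{B.3}
$$

Now average over $Y$. Definition 3.1 gives $\mathbb E\int\|e_\lambda\|^2\,d\bar\pi_\lambda\le C(q_\lambda,\eta_\lambda,0)\,\epsilon_\lambda^2$, which proves (3.4). The last assertion is Corollary 3.3. ∎

**Lemma B.1 (Large intensity).** *Fix $y$. Suppose the exact score is admissible, $\inf_\lambda\rho_\lambda>0$, and $\sup_\lambda\int r_\lambda^2\,d\bar\pi_\lambda<\infty$. Let $a_\lambda=\zeta q_\lambda$, and start from a fixed law with a density. Then $\mathrm{TV}(\mu_\lambda,\bar\pi_\lambda)\to0$ as $\zeta\to\infty$, uniformly on compact subsets of $(\lambda_0,\Lambda]$.*

*Proof.* For the initial law $\bar\pi_{\lambda_0}$, this follows from (B.3) with $e=0$ and Pinsker's inequality. It remains to show that the initial law is forgotten.

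Fix $\lambda_1>\lambda_0$ and a smooth compactly supported $f$ with $|f|\le1$. Let $\phi_\lambda(z)=\mathbb E[f(Z_{\lambda_1})\mid Z_\lambda=z]$ for the exact-score process $Z$. Applying (B.1) to $\phi$ and $\phi^2$ gives

$$
\frac d{d\lambda}\operatorname{Var}_{\bar\pi_\lambda}(\phi_\lambda)\ge2a_\lambda\rho_\lambda\operatorname{Var}_{\bar\pi_\lambda}(\phi_\lambda)-3\|r_\lambda\|_{L^1(\bar\pi_\lambda)} .
$$

With $k=2\zeta\inf_\lambda q_\lambda\rho_\lambda$, it follows that

$$
\operatorname{Var}_{\bar\pi_{\lambda_0}}(\phi_{\lambda_0})\le e^{-k(\lambda_1-\lambda_0)}+\frac3k\sup_\lambda\|r_\lambda\|_{L^1(\bar\pi_\lambda)} .
$$

Let $g=d\mu_{\lambda_0}/d\bar\pi_{\lambda_0}$. For every $N>0$,

$$
\Big|\int\phi_{\lambda_0}\,d(\mu_{\lambda_0}-\bar\pi_{\lambda_0})\Big|\le N\operatorname{Var}_{\bar\pi_{\lambda_0}}(\phi_{\lambda_0})^{1/2}+2\mu_{\lambda_0}(g>N).
$$

The bounds are uniform in $f$. Let $\zeta\to\infty$ and then $N\to\infty$. ∎

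## Appendix C. Proofs of the lower bounds

Assume (3.5), and write $z=(u,v)\in\mathbb R^m\times\mathbb R$. We use the intrinsic time

$$
t=\int_{\lambda_0}^\lambda(q+a)\,d\lambda',\qquad \theta_t=\frac a{q+a}\in[0,1).
$$

A prime on a function denotes $d/dt$. In this time, (1.3) has drift $\hat s+\nabla\log L$ and noise $\sqrt{2\theta_t}\,dB_t$. Also $q'=-2(1-\theta_t)$.

The first lemma turns a visit to a rare set into a permanent error in the missing pixel.

**Lemma C.1.** *Let $p_0=\mu\otimes\mathcal N(0,b)$ have an admissible exact score. Put $S_t=b+q$, so that $S_0=b+q_0$. Let $(U_t,V_t)$ be the exact-score process, and assume $\mathbb EV_0^2\le S_0$.*

*Let $\tau_t(u)\in[0,1]$ be continuous, with bounded continuous derivatives of orders one and two in $u$. Suppose that on an interval $[t_1,t_1+h]$ within the horizon, with $0<h\le b$,*

$$
\int\tau_t\,d\pi_t\le w,\qquad \mathbb E\,\tau_t(U_t)\ge1-\delta,
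$$

*where $w\ge e^{-m}$. Then there is an admissible $\hat s$ with*

$$
\sup_t\epsilon_t^2\le\frac{KS_0mw}{h^2},\qquad \int\epsilon_t^2\,dt\le\frac{KS_0mw}h,\qquad
\mathbb E\,\mathrm{TV}(\hat\mu_\Lambda,\nu)\ge1-2\delta-\frac Km,
$$

*for both $\nu=\bar\pi_\Lambda$ and $\nu=p(\cdot\mid Y)$.*

*Proof.* Set $t_2=t_1+h$, $\varkappa=S_0^{-1/2}$, and $M=2\sqrt{S_0m}$. Let $g$ be the tent function of height one on $[t_1,t_2]$, and let $g_1(t)=\min\{1,(t-t_1)_+/h\}$. Let $\varphi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Add to the $v$-component of the exact score the nonnegative function

$$
e_t(u,v)=\frac{48M}h\,g(t)\,\tau_t(u)+g_1(t)\Big(2\varkappa+\frac v{S_t}\Big)\,\varphi\big(\varkappa v-2\sqrt m-\varkappa^2(t-t_1)\big).
$$

The result is admissible. The first term pushes the missing pixel upward, and the second keeps it there.

*Size of the error.* The first term has squared $L^2(\pi_t)$ norm at most $KS_0mw/h^2$, and it vanishes outside $[t_1,t_2]$.

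The second term vanishes for $t\le t_1$. Under $\pi_t$, the variable $N=v/\sqrt{S_t}$ is standard normal. For $t>t_1$ the second term is at most $(2+N)/\sqrt b$, and it vanishes unless $N\ge2\sqrt m+(t-t_1)/S_0$. By Cauchy–Schwarz and the Gaussian tail bound, its squared norm is at most

$$
\frac Kb\exp\Big[-m-\frac{(t-t_1)^2}{4S_0^2}\Big].
$$

Both error bounds follow, since $h\le b\le S_0$ and $e^{-m}\le w$.

*Effect on the process.* Drive the exact and perturbed processes with the same noise. Their observed blocks coincide, and

$$
(\hat V-V)'=-\frac{\hat V-V}{S_t}+e_t(U,\hat V).
$$

By Markov's inequality, $\int g(t)\tau_t(U_t)\,dt\ge h/4$ with probability at least $1-2\delta$. On that event, since $h\le S_t$ and $e_t\ge0$,

$$
\hat V_{t_2}-V_{t_2}\ge12M\exp(-1)>4M .
$$

Next, $(S-\mathbb EV^2)'=-2(S-\mathbb EV^2)/S$, so $\mathbb EV_t^2\le S_0$ for all $t$. Chebyshev's inequality gives $\hat V_{t_2}\ge3M$ with probability at least $1-2\delta-1/(4m)$.

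On this event, $D_t=\varkappa\hat V_t-\varkappa^2(t-t_1)$ satisfies $D_{t_2}\ge6\sqrt m-1$. After $t_2$, and until $D$ reaches $2\sqrt m+1$,

$$
dD_t=\varkappa^2\,dt+\varkappa\sqrt{2\theta_t}\,dB_t .
$$

Since $\theta_t\le1$, the stopped process $\exp(-D_t)$ is a supermartingale. The probability of ever reaching that level is therefore at most $\exp(2-4\sqrt m)$.

Hence the final value of $\hat V$ is at least $M$ with probability at least $1-2\delta-K/m$. Under either choice of $\nu$, the coordinate $v$ is a centered Gaussian of variance at most $S_0$, so $\nu(v\ge M)\le e^{-2m}$. This gives the total variation bound. ∎

**Proof of Theorem 3.6.** Put

$$
T_\lambda=q_\lambda+\eta_\lambda+2\sigma^2,\qquad T=T_{\lambda_*},\qquad w=m(3/4)^{m/2}\in(e^{-m},1).
$$

Let $\varsigma$ be the uniform law on the centered sphere of radius $\sqrt{2mT/3}$ in $\mathbb R^m$. Let $\mu^\circ$ be the mixture of $\varsigma$, with weight $1-w$, and a point mass at the origin, with weight $w$. The prior is

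$$
p_0=(\mu^\circ*\gamma_{\sigma^2})\otimes\mathcal N(0,b),\qquad b=1+q_0 .
$$

*Exact scores.* Since $\mu^\circ$ has compact support, the exact score is admissible.

The $u$-marginal of $\bar\pi_\lambda$ is a law supported in a ball of radius at most $\sqrt{2mT/3}$, convolved with an isotropic Gaussian whose variance lies in $[\sigma^2/2,\,q_0+\sigma^2]$. By [17], the convolution of a law supported in a ball of radius $R$ with $\mathcal N(0,sI)$ satisfies the Poincaré inequality with $\rho^{-1}\le s\exp(4R^2/s)$. The $v$-marginal is an independent Gaussian. Thus $\rho_\lambda$ is bounded below uniformly in $\lambda$ and $y$.

Direct differentiation bounds $|r_\lambda(z)|$ by a multiple of $1+\|z\|^2+\|y\|^2$, uniformly in $\lambda$. Hence $\int r_\lambda^2\,d\bar\pi_\lambda$ is bounded by a multiple of $1+\|y\|^4$, and $\mathbb E\mathcal A=O(1/\zeta)$. Lemma B.1 and dominated convergence prove part 1.

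*The surrogate selects the small component.* Define

$$
\tau_\lambda(u)=\frac{w\,\gamma_{q_\lambda+\sigma^2}(u)}{(\mu^\circ*\gamma_{q_\lambda+\sigma^2})(u)}\in[0,1].
$$

This function has bounded derivatives, because $\mu^\circ$ has compact support. Moreover,

$$
\int\tau_\lambda\,d\pi_\lambda=w,\qquad
\int\tau_\lambda\,d\bar\pi_\lambda=\frac{w\,\gamma_{T_\lambda}(Y)}{(\mu^\circ*\gamma_{T_\lambda})(Y)} .
\tag{C.1}
$$

Let $\tilde y=Y/\sqrt T$, and set $\Phi(R)=\mathbb E_\Theta\exp(R\langle\Theta,\tilde y\rangle)$, where $\Theta$ is uniform on the unit sphere. Then

$$
\frac{(\varsigma*\gamma_T)(Y)}{\gamma_T(Y)}=e^{-m/3}\,\Phi\big(\sqrt{2m/3}\big).
$$

The function $\Phi$ is nondecreasing on $[0,\infty)$. For $G\sim\mathcal N(0,\frac12I_m)$, we therefore have

$$
e^{\|\tilde y\|^2/4}=\mathbb E_G\,\Phi(\|G\|)\ge\Phi\big(\sqrt{2m/3}\big)\,\mathbb P(\chi_m^2\ge4m/3).
$$

The density ratio of $\mathcal N(0,I_m)$ to $\mathcal N(0,\frac43I_m)$ is $(4/3)^{m/2}e^{-\|x\|^2/8}$. Restricting to $4m/3\le\|x\|^2\le4(m+1)/3$ and using Stirling's formula gives

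$$
\mathbb P(\chi_m^2\ge4m/3)\ge(4/3)^{m/2}e^{-(m+1)/6}\,\mathbb P(m\le\chi_m^2\le m+1)\ge\frac{(4/3)^{m/2}e^{-m/6}}{K\sqrt m}.
$$

Combining the last three displays,

$$
\frac{(\varsigma*\gamma_T)(Y)}{\gamma_T(Y)}\le K\sqrt m\,\Big(\frac34\Big)^{m/2}\exp\Big[\frac{\|\tilde y\|^2-2m/3}4\Big].
\tag{C.2}
$$

The vector $\tilde y$ is the sum of a vector of squared norm at most $2m/3$ and independent Gaussian noise of variance $2\sigma^2/T\le2/m$ per coordinate. Hence

$$
\mathbb E\big(\|\tilde y\|^2-2m/3\big)_+\le2\sqrt{4/3}+2<5 .
$$

With probability at least $1-5/\log m$, we thus have $\|\tilde y\|^2\le2m/3+\log m$. On that event the right side of (C.2) is at most $Km^{-1/4}w$. By (C.1),

$$
\mathbb E\int\tau_{\lambda_*}\,d\bar\pi_{\lambda_*}\ge1-\frac K{\log m}.
$$

*The perturbed score.* By continuity, the last bound holds, with a larger $K$, on an interval of scales around $\lambda_*$ that does not depend on $\zeta$. By part 1, $\mathbb E\,\tau_\lambda(U_\lambda)\ge1-K/\log m$ on this interval for all sufficiently large $\zeta$. For large $\zeta$, its intrinsic length also exceeds $b$.

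Apply Lemma C.1 with $h=b$. Both initializations satisfy $\mathbb EV_0^2\le S_0$, and $S_0\le2b$. We obtain

$$
\sup_\lambda q_\lambda\epsilon_\lambda^2\le Kmw,\qquad
\mathcal E=\frac{1+\zeta}{2\zeta}\int\epsilon_t^2\,dt\le Kmw\quad(\zeta\ge1),
$$

together with the total variation bound. This proves part 2. ∎

**Proof of Theorem 3.7.** Put $S=1+q$, $\Gamma=\sigma^2+\eta$, and $k=1/S+1/\Gamma$. For the exact score, the conditional law of $U_t$ given $Y$ is $\mathcal N(\alpha_tY,\Sigma_tI_m)$, where

$$
\alpha'=-k\alpha+\frac1\Gamma,\qquad \Sigma'=-2k\Sigma+2\theta,\qquad \alpha_0=0,\qquad \Sigma_0=S_0 .
$$

Clearly $0\le\alpha\le1$. Also $(S-\Sigma)'=-2k(S-\Sigma)+2S/\Gamma$, so $0\le\Sigma\le S$.

Suppose first that $\alpha<1/2$ throughout the horizon. At the final time, $U-Y$ is a centered isotropic Gaussian with variance at least $1/4$ per coordinate. Under the true posterior, the corresponding difference has variance $\sigma^2\le1/10$. The event $\|u-Y\|^2\le m/5$ separates the two joint laws with error at most $K/m$, by Chebyshev's inequality. The exact score then already satisfies the theorem.

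Otherwise, let $t_2$ be the first time at which $\alpha=1/2$. Set $G=1-\alpha-\Sigma/S$, so that $G_0=0$. Using $k(1-\alpha)=1/S+\alpha'$ and $S'=-2(1-\theta)$, we find

$$
G'=-2kG+\alpha'+\frac{2(1-\theta)}S\Big(1-\frac\Sigma S\Big)\ge-2kG+\alpha' .
$$

The function $E_t=\exp(-2\int_t^{t_2}k)$ is increasing, and $\alpha\le1/2$ on $[0,t_2]$. Integration by parts gives

$$
G_{t_2}\ge\int_0^{t_2}E\alpha'\,dt=\frac12-\int_0^{t_2}E'\alpha\,dt\ge0 .
$$

Thus $\Sigma/S\le1/2$ at time $t_2$.

Unconditionally, $U_t\sim\mathcal N(0,R_tS_tI_m)$, where

$$
R=\frac{\alpha^2(1+\sigma^2)+\Sigma}S .
$$

We have shown that $R_{t_2}\le(3+\sigma^2)/4\le0.775$.

This bound persists on a short interval. We have $|\alpha'|\le\sigma^{-2}$, $|\Sigma'|/S\le4+2\sigma^{-2}$, $|S'|\le2$, and $R\le2.1$. These estimates give $|R'|\le6\sigma^{-2}$ and $t_2\ge\sigma^2/2$. With $h=\sigma^2/2000$, it follows that $R\le0.778$ on $[t_2-h,t_2]$.

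Let $\tau_t(u)\in[0,1]$ be a smooth function of $\|u\|^2/(mS_t)$, equal to one below $0.79$ and to zero above $0.8$. On that interval, Chebyshev's inequality gives $\mathbb E\,\tau_t(U_t)\ge1-K/m$. The Chernoff bound gives

$$
\int\tau_t\,d\pi_t\le\mathbb P(\chi_m^2\le0.8m)\le(0.8\,e^{0.2})^{m/2}\le e^{-m/100}.
$$

Lemma C.1 with $b=1$ and $w=e^{-m/100}$ completes the proof. ∎
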